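\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{subroutine}{Subroutine}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Relative Error on a Budget: Principal Components of an Arbitrary Matrix from $r+1$ Entries per Column}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study principal component analysis of a matrix with $N$ rows and a growing number of columns, when only $k$ entries of each column can be observed. With no model for the noise and no condition on the column space or the spectrum, we prove that $k=r+1$ random entries per column determine the approximation error of every $r$-dimensional subspace up to a factor $1\pm\eps$, provided that no single column has too much influence. In particular they yield a $(1+\eps)$-optimal subspace. With $r$ entries per column, no finite factor is possible. For sub-Gaussian columns with arbitrary covariance and fixed $r,k$, we determine the number of columns needed for this estimate up to logarithms. It is $N^{r+1}/\eps^2$ for random sampling, $\mu^{r-1}N^2/\eps^2$ for random sampling when the principal subspace has coherence $\mu$, and $N/\eps^2$ for active sampling.
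\end{abstract}

\section{Introduction}
\label{section:intro}

A patient can be given only a few lab tests, a respondent only a few survey questions, and a customer only a few products to rate. New patients, respondents and customers keep arriving, however. Kim and Bayati \cite{kb} modeled this as a matrix $Y\in\R^{N\times t}$ with a fixed number of rows, a growing number of columns, and a budget of $k$ observed entries in each column. The goal is to learn the span of the top $r$ principal components. They analyzed alternating minimization for $k>r$, assuming that $Y$ is a rank $r$ matrix plus small i.i.d.\ Gaussian noise, and left more general noise as an open problem.

In the motivating applications, the ``noise'' is simply the remainder of the spectrum. It is correlated across rows and has different sizes in different rows. The two standard methods then have opposite defects. Rescaling the empirical covariance matrix finds the right subspace in the limit, but its error is proportional to the size of the whole matrix, however close the matrix is to rank $r$. Least squares on the observed entries can be exact at rank $r$, but otherwise it converges in general to the wrong subspace. This raises three questions. Can one estimator be consistent for arbitrary data and also have error proportional to the residual? What budget does that take? And how much is gained by choosing the entries actively?

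In this work, we answer all three. We construct a matrix $\hat\Sigma$ such that
\[
\tr\big((I-P)\hat\Sigma\big)=(1\pm\eps)\,\|(I-P)Y\|_F^2\qquad\text{for every orthogonal projection $P$ of rank $r$.}
\]
This is possible from $r+1$ uniformly random entries per column for \emph{every} matrix whose individual columns have small enough influence, and our condition on the influence is optimal up to one logarithmic factor. For i.i.d.\ sub-Gaussian columns with arbitrary covariance, the following numbers of columns are necessary and sufficient. Here $r$ and $k$ are fixed and logarithmic factors are omitted.

\begin{center}
\begin{tabular}{llll}
\hline
Budget & Sampling & Principal subspace & Number of columns\\
\hline
$k\le r$ & any & arbitrary & no finite number\\
$k>r$ & random & arbitrary & $N^{r+1}/\eps^2$\\
$k>r$ & random & coherence at most $\mu$ \ ($4r\le\mu\le N$) & $\mu^{r-1}N^2/\eps^2$\\
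$k>r$ & active & arbitrary & $N/\eps^2$\\
\hline
\end{tabular}
\end{center}

In the first, second and fourth rows, the lower bound holds even for finding a single $(1+\eps)$-optimal subspace. So the threshold $k=r+1$ of \cite{kb} is exact and needs no noise model, and active sampling saves a factor $N^r$ in the worst case.

\subsection{Related Works}

One line of work estimates the covariance matrix entry by entry \cite{lounici,gonen,cai,hetero}, and may then complete it \cite{cao,zhang}. Two entries per column are enough for this approach, and the results of \cite{lounici,gonen} need no noise model. The error bounds are additive: they do not vanish when the matrix has rank exactly $r$. With $p=k/N$, the worst-case cost of random sampling for additive error is a factor $p^{-2}$ \cite{lounici,gonen}. We show that for relative error it is $p^{-(r+1)}$.

A second line fits a subspace by least squares. Besides \cite{kb}, this includes primePCA \cite{zws} and SNIPE \cite{snipe}, whose recovery guarantees are local and concern noiseless data. Some matrix completion algorithms tolerate general noise \cite{hardt,kelner}, but they need a growing number of entries per column and incoherence-type conditions on both singular subspaces. It is known that suitable projections onto $r+1$ coordinates identify a generic subspace \cite{jacobs,pnb}. The perturbation bound of \cite{sp} for that reconstruction depends on condition numbers of the subspace and of the sampling pattern.

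As for active sampling, the algorithms of \cite{ks,ws} either give additive error or read some columns completely, and the active algorithm of \cite{gonen} gives additive error. Relative error from few entries is known for positive semidefinite matrices \cite{bcw}, but there the entries of the covariance matrix can be queried exactly. We know of no earlier $(1+\eps)$ relative-error guarantee for general data under a fixed budget per column.

We use several existing ideas. Our target is a projection-cost preserving sketch \cite{cemmp}. Our notion of influence is the sensitivity of coreset theory \cite{ls}, which is controlled by ridge leverage scores \cite{cmm}. The Cauchy--Binet identity behind our estimator also underlies volume sampling \cite{drvw,dw}, and our use of matrix concentration follows spectral sparsification \cite{ss}. Two subroutines use the convex hull of the projections \cite{fantope} and pivoted Cholesky factorization \cite{hps}.

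\subsection{Organization}
Section \ref{section:background} sets up notation and assumptions. Section \ref{section:algorithms} describes the algorithms and Section \ref{section:results} states the upper and lower bounds. Section \ref{section:ideas} outlines the argument and Section \ref{section:conclusion} concludes. Complete proofs are in the Appendix.

\section{Background}
\label{section:background}

\textbf{Notation.} The columns of $Y$ are $y_1,\dots,y_t$, and $1\le r<N$. The letters $U,V$ denote $r$-dimensional subspaces of $\R^N$, and $P_V$ is the orthogonal projection onto $V$. We write $\sin\theta(U,V)=\|P_U-P_V\|$. The coherence of $V$ is $\mu(V)=(N/r)\max_i(P_V)_{ii}$. For a symmetric matrix $A$, put
\[
L_A(V)=\tr\big((I-P_V)A\big).
\]
The target matrix $\Sigma\succeq0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and a top $r$-dimensional eigenspace $U$. We write
\[
L=L_\Sigma,\qquad \tau=L(U)=\min_VL(V),\qquad g=\lambda_r-\lambda_{r+1}.
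\]
The letters $c,C$ denote positive absolute constants, and $\eps,\delta\in(0,1/2]$.

\begin{definition}[Surrogate]
A matrix $A\succeq0$ is an $\eps$-surrogate for $\Sigma$ if $|L_A(V)-L(V)|\le\eps L(V)$ for every $V$.
\end{definition}

From column $m$ we observe the entries in a set $S_m\subset[N]$ of size at most $k$, chosen before any entry of that column is seen. Sampling is \emph{non-adaptive} if the sets are chosen independently of the data, and \emph{active} if $S_m$ may depend on earlier observations. \emph{Uniformly random} sampling draws independent uniform $k$-subsets. Such a subset contains $r+1$ given rows with probability
\[
\pi=\binom{k}{r+1}\Big/\binom{N}{r+1}.
\]
For $k>r$ and $p=k/N$ we have $(p/e)^{r+1}\le\pi\le p^{r+1}$.

The exterior power $\Lambda^j$ is the Euclidean space with one coordinate for each $j$-subset of $[N]$. The coordinates of $x_1\wedge\dots\wedge x_j$ are the $j\times j$ minors of the matrix $[x_1,\dots,x_j]$, and its squared norm is the Gram determinant of these vectors. For $\zeta\in\Lambda^j$, the vector $\zeta|_S$ keeps the coordinates indexed by subsets of $S$ and sets the others to zero. Restriction commutes with the wedge product. If $X=[x_1,\dots,x_r]$ is an orthonormal basis of $V$, we put $\xi_V=x_1\wedge\dots\wedge x_r$. Drawing an $r$-set $B$ with probability $(\xi_V)_B^2=\det(X_B)^2$ is called \emph{volume sampling} from $X$.

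\subsection{Assumptions}

If one column carries a whole principal component, then $k$ of its entries cannot reveal that component. For random sampling, our basic assumption only rules out such dominant columns.

\begin{assumption}[Bounded influence]
\label{as:influence}
$Y$ is a fixed matrix, $\Sigma=YY^T$, and $\dist(y_m,V)^2\le\alpha L(V)$ for all $m$ and all $V$.
\end{assumption}

For example, suppose the top $r$ right singular vectors of $Y$ have coherence at most $\mu'$, and no column has $\dist(y_m,U)^2$ above $\mu'$ times the average. Then we may take $\alpha=2\mu'(r+1)/t$, by \eqref{eq:ridge} below. Nothing is assumed about the column space, the condition number, the eigengap or the form of the residual.

Active sampling uses earlier columns to plan for later ones, so there we assume that the columns have a common distribution. Let $\|a\|_{\psi_2}=\inf\{u>0:\E\exp(a^2/u^2)\le2\}$.

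\begin{assumption}[Sub-Gaussian columns]
\label{as:subgaussian}
The columns are i.i.d.\ copies of a vector $y$ with $\Sigma=\E yy^T$, and $\|\langle y,v\rangle\|_{\psi_2}\le K(v^T\Sigma v)^{1/2}$ for all $v\in\R^N$.
\end{assumption}

Every $\N(0,\Sigma)$ satisfies this with $K=2$. Such columns also satisfy Assumption \ref{as:influence} with high probability (Lemma \ref{lemma:reduction}).

\section{Algorithms}
\label{section:algorithms}

Alternating minimization is based on the loss $\min_w\|y_S-X_Sw\|^2$, whose expectation is not minimized by the principal subspace in general. Take $r=1$, $k=2$, $N=3$ and $\Sigma=\one\one^T+bvv^T$, with $v=(1,-1,0)^T$ and $0<b<1$. The top eigenvector is $\one$. The expected loss is proportional to
\[
\sum_{i<j}\frac{\E(x_iy_j-x_jy_i)^2}{x_i^2+x_j^2},
\]
and the derivative of this sum in $x_3$ at $x=\one$ equals $b\ne0$.\footnote{The sample-split iteration of \cite{kb} is biased as well. When $r=1$ and a single row $i$ is chosen actively, it regresses every row on row $i$, so with long blocks it returns the span of $\Sigma e_i$. Since its two samples are allowed to overlap, this happens even under isotropic noise. We do not use the theorems of \cite{kb}, and compare only with their stated rates.}

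The remedy is to multiply the loss by a determinant. For an orthonormal basis $X$ of $V$,
\begin{equation}
\label{eq:detloss}
\det(X_S^TX_S)\,\min_w\|y_S-X_Sw\|^2=\|(y\wedge\xi_V)|_S\|^2,
\end{equation}
because both sides equal the Gram determinant of $[y_S,X_S]$. The right side keeps each coordinate of $y\wedge\xi_V$ with probability $\pi$, so its expectation is exactly $\pi\dist(y,V)^2$. It is also a quadratic form in $\xi_V$. We therefore define quadratic forms on all of $\Lambda^r$:
\begin{equation}
\label{eq:forms}
H_A(\zeta)=\sum_{i,j}A_{ij}\langle e_i\wedge\zeta,e_j\wedge\zeta\rangle,
\qquad
\hat H_I(\zeta)=\frac1\pi\sum_{m\in I}\|(y_m\wedge\zeta)|_{S_m}\|^2\quad(I\subset[t]).
\end{equation}
The first is linear in $A$, and $H_{yy^T}(\zeta)=\|y\wedge\zeta\|^2$. The second uses only observed entries.

\begin{subroutine}[\textsc{Fit}$(\hat H,\T,\eta)$]
Return any $A\succeq0$ such that $(1-\eta)H_A\le\hat H\le(1+\eta)H_A$ on the linear space $\T\subset\Lambda^r$. Return $0$ if there is none. This is a semidefinite feasibility problem.
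\end{subroutine}

\begin{algo}[\textsc{WedgePCA}]
\label{alg:oneshot}
Sample every column uniformly at random. Return \textsc{Fit}$(\hat H_{[t]},\Lambda^r,\eps/3)$.
\end{algo}

The space $\Lambda^r$ has dimension $\binom Nr$. Our second algorithm keeps a current estimate $V$ and works in a much smaller space. Let $\omega_l$ be $(-1)^{l-1}$ times the wedge product of all the basis vectors of $V$ except $x_l$, so that $x_j\wedge\omega_l=\one\{j=l\}\,\xi_V$. When $r=1$, this means $\omega_1=1$. Define
\[
\T_V=\Big\{b\,\xi_V+\sum_{l=1}^rd_l\wedge\omega_l\ :\ b\in\R,\ d_1,\dots,d_r\in V^\perp\Big\}.
\]
This space has dimension at most $rN$. It contains $\xi_{V'}$ whenever $\dim(V\cap V')\ge r-1$, because such a $\xi_{V'}$ is the wedge product of a vector with a linear combination of the $\omega_l$.

\begin{algo}[\textsc{IteratedWedgePCA}]
\label{alg:iterated}
Let $s$ be the number of blocks and $\eta=\eps/(240r^2)$.
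\begin{enumerate}
\item \emph{Random sampling:} sample every column uniformly, and assign it independently to one of the blocks $I_1,\dots,I_s$, uniformly at random. Let $V_0$ be spanned by the indicator vectors of $r$ disjoint sets of $\lfloor N/r\rfloor$ rows.

\emph{Active sampling:} let $V_0$ be the output of \textsc{Pivot}.
\item For $i=1,\dots,s$:
\begin{enumerate}
\item let $\hat H=s\hat H_{I_i}$ (random), or $\hat H=\textsc{Sample}(V_{i-1})$ (active);
\item let $A_i=\textsc{Fit}(\hat H,\T_{V_{i-1}},\eta)$;
\item let $V_i=\textsc{Flatten}(A_i,\mu)$ (random), or let $V_i$ be a top eigenspace of $A_i$ (active).
\end{enumerate}
\item Return $A_s$.
\end{enumerate}
\end{algo}

\begin{subroutine}[\textsc{Flatten}$(A,\mu)$]
Let $\Gamma$ minimize $\tr((I-\Gamma)A)$ subject to $0\preceq\Gamma\preceq I$, $\tr\Gamma=r$ and $\max_i\Gamma_{ii}\le\mu r/N$. Let $W$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue greater than $r/(r+1)$. Extend $W$ to dimension $r$ with vectors from $V_0\cap W^\perp$, and return the result.
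\end{subroutine}

\paragraph{Active Sampling} To \emph{probe} a set of at most $r+1$ rows means to observe it in the next $n_0$ columns and form the empirical second moment matrix. The numbers $n_0$ and $M$ are specified in Theorem \ref{thm:active}.

\begin{subroutine}[\textsc{Pivot}]
Start with $B=\emptyset$. Repeat $r$ times: probe $B\cup\{j\}$ for every $j\notin B$, and add to $B$ the row $j$ whose least squares regression on $y_B$ has the largest empirical mean squared residual. Then probe every $B\cup\{j\}$ once more, obtaining regression coefficients $\hat c_j$. Return $\{x:x_j=\langle\hat c_j,x_B\rangle\text{ for all }j\notin B\}$.
\end{subroutine}

\begin{subroutine}[\textsc{Sample}$(V)$]
Let $X$ be an orthonormal basis of $V$.
\begin{enumerate}
\item Draw $\lceil\log_2(4s/\delta)\rceil$ independent sets $B$ by volume sampling from $X$. For each of them, put $z^B=y-XX_B^{-1}y_B$, and let $\hat v_j$ be the estimate of $\E(z^B_j)^2$ from a probe of $B\cup\{j\}$. Keep the set with the smallest $\sum_j\hat v_j$. Define a distribution on the rows by
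\[
\nu_j=\frac12\cdot\frac{\hat v_j}{\sum_i\hat v_i}+\frac{(P_V)_{jj}}{2r},
\]
reading $0/0$ as $1/N$.
\item For each of the next $M$ columns, observe an independent set $T_m$, drawn as follows. With probability $1/2$, take a volume sample from $X$ and add a uniform row. Otherwise delete a uniform column of $X$, take a volume sample of size $r-1$ from what remains, and add one row drawn from $\nu$ and one uniform row.
\item Let $q(T)$ be the probability of drawing $T$. Return
$\displaystyle \hat H(\zeta)=\frac1M\sum_{m:\,|T_m|=r+1}\frac{(y_m\wedge\zeta)_{T_m}^2}{q(T_m)}$.
\end{enumerate}
\end{subroutine}

Put $w(B')=\sum_l(\omega_l)_{B'}^2$ for $|B'|=r-1$. Then, for $|T|=r+1$,
\begin{equation}
\label{eq:q}
q(T)=\frac1{2N}\Big(\|\xi_V|_T\|^2+\frac1r\sum_{\{i,j\}\subset T}w(T\setminus\{i,j\})(\nu_i+\nu_j)\Big).
\end{equation}

\paragraph{Practical Considerations} Algorithm \ref{alg:iterated} never writes down a vector of $\Lambda^r$. The space $\T_V$ has a basis of wedge products, and the inner products it needs are determinants of order at most $r+1$. So it consists of linear algebra and semidefinite programs of size polynomial in $N$, for every $r$. We work in exact arithmetic and treat these programs as solved exactly.

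\section{Theoretical Results}
\label{section:results}

\paragraph{Subspace Recovery Metric} A surrogate can replace $\Sigma$ in any problem that minimizes $L$ over a family of $r$-dimensional subspaces, such as sparse PCA or clustering the rows into $r$ groups by least squares. It also controls the principal angle, which is the metric of \cite{kb}.

\begin{proposition}
\label{prop:angle}
Let $\hat V$ be a top $r$-dimensional eigenspace of an $\eps$-surrogate for $\Sigma$. Then $L(\hat V)\le(1+4\eps)\tau$. If $g>0$ and $\rho=\tau/g$, then also
\[
\sin\theta(U,\hat V)\le4\eps\sqrt{\rho(1+\rho)}.
\]
\end{proposition}

The error vanishes as $\eps\to0$ at any noise level, and recovery is exact when $\Sigma$ has rank $r$.

\subsection{Uniformly random sampling}

\begin{theorem}[Random sampling, arbitrary matrix]
\label{thm:random}
Suppose $k>r$ and Assumption \ref{as:influence} holds with
\[
\alpha\le\frac{\pi\eps^2}{27\log\big(2\binom Nr/\delta\big)}.
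\]
Then Algorithm \ref{alg:oneshot} returns an $\eps$-surrogate for $YY^T$ with probability at least $1-\delta$.
\end{theorem}

The random sampling results of \cite{kb} require every sampled submatrix of a basis of $U$ to have full rank, and their bounds depend on the worst such submatrix. Theorem \ref{thm:random} has no such condition. When the column space is incoherent, far fewer columns are needed.

\begin{theorem}[Random sampling, bounded coherence]
\label{thm:coherent}
Suppose $k>r$, some subspace $U'$ satisfies $\mu(U')\le\mu$ and $L(U')\le3\tau$, and Assumption \ref{as:influence} holds with
\[
\alpha\le\frac{c\,\pi\eps^2}{\min\{1,4\mu p\}^{r-1}\;r^5s\log(Ns/\delta)}.
\]
Then with probability at least $1-\delta$, Algorithm \ref{alg:iterated} with random sampling returns an $A$ such that
\[
|L_A(V)-L(V)|\le\frac\eps2\big(L(V)+2^{-s}\tr\Sigma\big)\qquad\text{for all }V.
\]
In particular, $A$ is an $\eps$-surrogate if $s\ge\log_2(\tr\Sigma/\tau)$.
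\end{theorem}

The cost of missing data here is $\min\{1,4\mu p\}^{r-1}/\pi\le e^2(4e\mu)^{r-1}p^{-2}$. The next lemma converts both theorems into bounds on the number of columns.

\begin{lemma}
\label{lemma:reduction}
Suppose Assumption \ref{as:subgaussian} holds and $t\ge CK^2r^2\eps^{-2}\log^2(Nt/(\eps\delta))$. With probability at least $1-\delta$, the matrix $YY^T/t$ is an $\eps$-surrogate for $\E yy^T$, and $Y$ satisfies Assumption \ref{as:influence} with $\alpha=CK^2r\log(t/\delta)/t$.
\end{lemma}

On this event the population eigenspace can serve as $U'$, and an $\eps$-surrogate for $YY^T/t$ is a $3\eps$-surrogate for $\E yy^T$. This gives the second and third rows of the table. In the third row, the omitted logarithms include $s$.

\subsection{Active Sampling}

\begin{theorem}[Active sampling]
\label{thm:active}
Suppose $k>r$ and Assumption \ref{as:subgaussian} holds. Put $\ell=\log(KN/(\eps\delta))$ and
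\[
s=\lceil\log_2(2N9^{r+1})\rceil,\qquad n_0=\lceil CK^2r\ell^2\rceil,\qquad M=\lceil CK^2r^{10}N\ell^2/\eps^2\rceil.
\]
Then Algorithm \ref{alg:iterated} with active sampling uses $O(K^2r^{11}N\ell^4/\eps^2)$ columns, observes at most $r+1$ entries of each, and returns an $\eps$-surrogate for $\Sigma$ with probability at least $1-\delta$.
\end{theorem}

\paragraph{Comparison with alternating minimization} The bound does not depend on $\Sigma$. In the model of \cite{kb} with i.i.d.\ columns and noise variance $\sigma^2$, we have $\rho=(N-r)\sigma^2/g$. For fixed $r,k,K$, Proposition \ref{prop:angle} then gives $\sin\theta(U,\hat V)\le\gamma$ from $\tilde O\big(N+N\rho(1+\rho)/\gamma^2\big)$ columns. The rates stated in \cite{kb} require an upper bound on $\sigma$, and their initialization alone takes on the order of $N^3$ columns times the sixth power of the condition number.

\subsection{Lower bounds}

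We say that an algorithm \emph{finds} an object for a class of instances if it does so with probability at least $3/4$ on each instance of the class.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Let $\eps\le1/12$. In (a)--(d) the columns are i.i.d.\ $\N(0,\Sigma)$, and in (b)--(e) we assume $k>r$.
\begin{enumerate}
\item[(a)] If $k\le r$, then for every $t$ and every finite $b$, no active algorithm finds a $V$ with $L(V)\le b\tau$ for all $\Sigma$.
\item[(b)] A non-adaptive algorithm that finds a $V$ with $L(V)\le(1+\eps)\tau$ for all $\Sigma$ needs $t\ge c/(\pi\eps^2)$. For $\gamma\le1/3$ and $\rho>0$, one that finds a $V$ with $\sin\theta(U,V)\le\gamma$ for all $\Sigma$ with $\tau/g=\rho$ needs $t\ge c\rho(1+\rho)/(\pi\gamma^2)$.
\item[(c)] Let $4r\le\mu\le N$. A non-adaptive algorithm that finds an $\eps$-surrogate for all $\Sigma$ with $\mu(U)\le\mu$ and $\tr\Sigma/\tau\le(N/\eps)^{Cr}$ needs $t\ge c\,(\mu/(2N))^{r-1}/(\pi\eps^2)$.
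\item[(d)] Let $N\ge r+19$. An active algorithm that finds a $V$ with $L(V)\le(1+\eps)\tau$ for all $\Sigma$ needs $t\ge(N-r)/(128k^2\eps^2)$.
\item[(e)] Let $\pi\le1/2000$. For some $t$, no non-adaptive algorithm finds a $V$ with $L(V)\le(1+\eps)\tau$ for all $Y\in\R^{N\times t}$ that satisfy Assumption \ref{as:influence} with $\alpha=205\pi\eps^2$.
\end{enumerate}
\end{theorem}

By (e), the condition of Theorem \ref{thm:random} is optimal up to a constant and its logarithm, even when $r$ and $k$ grow. By (b), the resulting bound on the angle has the right dependence on the noise level.

\section{Ideas of the Proof}
\label{section:ideas}

The loss \eqref{eq:detloss} is unbiased, nonnegative, and never larger than the loss of the fully observed column. For one subspace, these facts and a Chernoff bound give relative error. To treat all subspaces at once, we regard the loss as a quadratic form on $\Lambda^r$. Most vectors of $\Lambda^r$ do not come from a subspace. However, $H_A$ always has an eigenbasis of vectors that do. So the influence assumption extends to all of $\Lambda^r$ with the same constant, and the matrix Chernoff bound applies.

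The iterative algorithm rests on an exchange identity. The loss of any $V'$ is a signed sum of the losses of $V$ and of $r$ subspaces that differ from $V$ in one direction. An accurate estimate on $\T_V$ is therefore accurate for every subspace, up to an error proportional to $L(V)$. Each block halves $L(V)$ until it is of order $r\tau$, from any starting point. For $\zeta\in\T_V$, each term of $y\wedge\zeta$ has at least $r-1$ known factors. With random sampling, each known factor costs about $\mu$ and each of the two unknown factors costs $N$. With active sampling, volume sampling removes the cost of the known factors, and sampling by residual variance removes the cost of one unknown factor.

The lower bounds (a), (b), (c) and (e) use additive secret sharing. The top $r-1$ components mask one further direction, so that its correlation with another row is visible only when $r+1$ particular groups of rows are observed together.

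\section{Conclusion}
\label{section:conclusion}

A budget of $r+1$ entries per column is necessary and sufficient for rank $r$ principal component analysis with relative error, with no model for the noise. For fixed rank and budget, we determined up to logarithms how many columns random and active sampling need. We have not optimized the powers of $r$. We also leave open whether Theorem \ref{thm:active} holds under Assumption \ref{as:influence} alone, and whether, at small coherence, one near-optimal subspace can be found from fewer randomly sampled columns than a surrogate.

\appendix

\section{Main Proofs}

We first treat the forms $H_A$ and the spaces $\T_V$, then the active sampler, and then prove the upper bounds. Appendix \ref{section:helpful} contains three auxiliary lemmas, Appendix \ref{section:lower} the lower bounds, and Appendix \ref{section:concentration} the concentration inequality. Inequalities between quadratic forms are pointwise. We write $H'\approx_\eta H$ for $(1-\eta)H\le H'\le(1+\eta)H$.

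\subsection{From subspaces to quadratic forms}

\begin{lemma}
\label{lemma:lift}
Let $A$ be symmetric. Then $H_A(\xi_V)=L_A(V)$ for all $V$. The eigenvalues of $H_A$ are the numbers $L_A(V)$, where $V$ is spanned by $r$ vectors of a fixed orthonormal eigenbasis of $A$, and the corresponding eigenvectors are the $\xi_V$. Consequently, if $L_A(V)\le L_{A'}(V)$ for all $V$, then $H_A\le H_{A'}$ on $\Lambda^r$.
\end{lemma}
\begin{proof}
We have $\|y\wedge\xi_V\|=\dist(y,V)$. This proves the first claim for $A=yy^T$, and linearity gives it in general. Now write $A=\sum_ia_iu_iu_i^T$ with $(u_i)$ orthonormal. The products $u_J=\bigwedge_{j\in J}u_j$ with $|J|=r$ form an orthonormal basis of $\Lambda^r$. For $\zeta=\sum_J\zeta_Ju_J$ we have $\|u_i\wedge\zeta\|^2=\sum_{J\not\ni i}\zeta_J^2$. Hence $H_A(\zeta)=\sum_J\zeta_J^2\sum_{i\notin J}a_i$, which is the second claim. Applying it to $A'-A$ gives the third.
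\end{proof}

\begin{lemma}
\label{lemma:fit}
If $\eta\le1/3$ and $\hat H\approx_\eta H_\Sigma$ on $\T$, then $A=\textsc{Fit}(\hat H,\T,\eta)$ satisfies $H_A\approx_{3\eta}H_\Sigma$ on $\T$.
\end{lemma}
\begin{proof}
The matrix $\Sigma$ is feasible, and every feasible $A$ satisfies $\frac{1-\eta}{1+\eta}H_\Sigma\le H_A\le\frac{1+\eta}{1-\eta}H_\Sigma$ on $\T$.
\end{proof}

\subsection{From one subspace to all subspaces}

\begin{lemma}[Exchange]
\label{lemma:exchange}
If $H_A\approx_\eta H_\Sigma$ on $\T_V$, then for every $V'$,
\[
|L_A(V')-L(V')|\le\eta\big(L(V')+2rL(V)\big).
\]
\end{lemma}
\begin{proof}
By the singular value decomposition, $V$ and $V'$ have orthonormal bases $(x_l)$ and $(x_l')$ with $\langle x_j,x_l'\rangle=0$ for $j\ne l$. Let $V^l$ be obtained from $V$ by replacing $x_l$ with $x_l'$. Then $\xi_{V^l}\in\T_V$ and $P_{V^l}=P_V-x_lx_l^T+x_l'x_l'^T$. Summing over $l$ gives
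\begin{equation}
\label{eq:exchange}
I-P_{V'}=\sum_{l=1}^r(I-P_{V^l})-(r-1)(I-P_V).
\end{equation}
Take the trace against $A-\Sigma$. The error at $V'$ is at most $\eta\big(\sum_lL(V^l)+(r-1)L(V)\big)$. Taking the trace of \eqref{eq:exchange} against $\Sigma$ shows that $\sum_lL(V^l)=L(V')+(r-1)L(V)$.
\end{proof}

\begin{lemma}[Iteration]
\label{lemma:iteration}
Let $L(U')\le3\tau$. Suppose that in every block $i$ of Algorithm \ref{alg:iterated}, we have $\hat H\approx_\eta H_\Sigma$ on $\T_{V_{i-1}}$ and $L_{A_i}(V_i)\le(r+1)L_{A_i}(U')$. Then for all $V$,
\[
|L_{A_s}(V)-L(V)|\le\frac\eps2\big(L(V)+2^{-s}L(V_0)\big).
\]
\end{lemma}
\begin{proof}
Put $\eta'=3\eta=\eps/(80r^2)$. Lemmas \ref{lemma:fit} and \ref{lemma:exchange} give
\begin{equation}
\label{eq:block}
|L_{A_i}(V)-L(V)|\le\eta'\big(L(V)+2rL(V_{i-1})\big)\qquad\text{for all }V.
\end{equation}
Using this at $V_i$ and at $U'$, we get
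\[
(1-\eta')L(V_i)\le3(r+1)(1+\eta')\tau+2r(r+2)\eta'L(V_{i-1}).
\]
So $L(V_i)\le9r\tau+L(V_{i-1})/2$, and by induction $L(V_{s-1})\le18r\tau+2^{1-s}L(V_0)$. Since $\tau\le L(V)$, the right side of \eqref{eq:block} for $i=s$ is at most $\eta'\big(37r^2L(V)+4r2^{-s}L(V_0)\big)$.
\end{proof}

To estimate $H_\Sigma$ on $\T_V$, we need a formula for $y\wedge\zeta$. Write $y=Xa+z$ with $z\perp V$, and let $\zeta=b\,\xi_V+\sum_ld_l\wedge\omega_l\in\T_V$. Put $h=bz-\sum_la_ld_l$ and $f_l=z\wedge d_l$. Since $x_j\wedge\omega_l=\one\{j=l\}\,\xi_V$,
\begin{equation}
\label{eq:split}
y\wedge\zeta=h\wedge\xi_V+\sum_{l=1}^rf_l\wedge\omega_l,
\qquad
\|y\wedge\zeta\|^2=\|h\|^2+\sum_{l=1}^r\|f_l\|^2.
\end{equation}
The second identity holds because $h,z,d_l\in V^\perp$, so the $r+1$ terms are orthogonal.

\begin{lemma}
\label{lemma:restrict}
If $|S|\le k$, $y\in\R^N$ and $\zeta\in\T_V$, then
$\|(y\wedge\zeta)|_S\|^2\le(r+1)\min\{1,\mu(V)p\}^{r-1}\|y\wedge\zeta\|^2$.
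\end{lemma}
\begin{proof}
For wedge products of vectors $f$ and $\omega$, Fischer's inequality for Gram determinants says that $\|f\wedge\omega\|\le\|f\|\|\omega\|$. With \eqref{eq:split} and Cauchy--Schwarz, this gives
\[
\|(y\wedge\zeta)|_S\|^2\le\Big(\|h\|\|\xi_V|_S\|+\sum_l\|f_l\|\|\omega_l|_S\|\Big)^2\le\|y\wedge\zeta\|^2\Big(\|\xi_V|_S\|^2+\sum_l\|\omega_l|_S\|^2\Big).
\]
Let $G=X_S^TX_S$ and $\beta=\tr G/r\le\min\{1,\mu(V)p\}$. Then $\|\xi_V|_S\|^2=\det G\le\beta^r$. The remaining sum is the $(r-1)$st elementary symmetric function of the eigenvalues of $G$, which is at most $r\beta^{r-1}$ by Maclaurin's inequality.
\end{proof}

\subsection{The active sampler}

Here Assumption \ref{as:subgaussian} is in force. Let $\Sigma_T$ be the principal submatrix of $\Sigma$ on $T$. Call a probe of $T$ \emph{accurate} if its empirical matrix lies between $\frac12\Sigma_T$ and $\frac32\Sigma_T$. Fix $V$, and let $z=(I-P_V)y$ and $R=\E zz^T$, so that $\tr R=L(V)$.

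\begin{lemma}
\label{lemma:nu}
Outside an event of probability at most $\delta/(4s)$, if all probes in step 1 of \textsc{Sample}$(V)$ are accurate, then
\begin{equation}
\label{eq:nu}
R_{jj}\le48r^2L(V)\,\nu_j\qquad\text{for all }j.
\end{equation}
\end{lemma}
\begin{proof}
Let $v_j=\E(z^B_j)^2$, for a given $B$. The vector $z^B$ vanishes on $B$, and $z^B\wedge\xi_V=y\wedge\xi_V$. Hence $(\xi_V)_B\,z^B_j=\pm(y\wedge\xi_V)_{B\cup\{j\}}$ for $j\notin B$. Each $(r+1)$-set has the form $B\cup\{j\}$ in $r+1$ ways. So the mean of $\sum_jv_j$ under volume sampling is at most $(r+1)L(V)$. By Markov's inequality, except with probability $\delta/(4s)$, one of the sets drawn has $\sum_jv_j\le2(r+1)L(V)$.

With accurate probes, the set that is kept therefore has $\sum_j\hat v_j\le6rL(V)$ and $v_j\le2\hat v_j$. Also $z=z^B-P_Vz^B$ and $(P_Vz^B)_j^2\le(P_V)_{jj}\|z^B\|^2$. It follows that
\[
R_{jj}\le2v_j+2(P_V)_{jj}\sum_iv_i\le4\hat v_j+4(P_V)_{jj}\sum_i\hat v_i\le8r\nu_j\sum_i\hat v_i\le48r^2L(V)\nu_j.\qedhere
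\]
\end{proof}

\begin{lemma}
\label{lemma:dominate}
If \eqref{eq:nu} holds, then for every $(r+1)$-set $T$ and every $\zeta\in\T_V$,
\[
\E(y\wedge\zeta)_T^2\le768\,r^5N\,q(T)\,H_\Sigma(\zeta).
\]
\end{lemma}
\begin{proof}
We use \eqref{eq:split}. First, $(h\wedge\xi_V)_T^2\le\|h\|^2\|\xi_V|_T\|^2\le2Nq(T)\|h\|^2$ by \eqref{eq:q}. Next, the Laplace expansion gives
\[
(f_l\wedge\omega_l)_T=\sum_{\{i,j\}\subset T}\pm(f_l)_{ij}(\omega_l)_{T\setminus\{i,j\}}.
\]
Apply Cauchy--Schwarz over the $\binom{r+1}2\le r^2$ pairs, and then over $l$:
\[
\Big(\sum_l(f_l\wedge\omega_l)_T\Big)^2\le r^2\sum_{\{i,j\}\subset T}w(T\setminus\{i,j\})\sum_l(f_l)_{ij}^2.
\]
By Lemma \ref{lemma:pair} and \eqref{eq:nu}, we have $\E(f_l)_{ij}^2\le192r^2(\nu_i+\nu_j)\E\|f_l\|^2$. (If $L(V)=0$, then $f_l=0$ almost surely.) By \eqref{eq:q}, the last display therefore has expectation at most $384r^5Nq(T)\sum_l\E\|f_l\|^2$. Combine the two bounds using $(a+b)^2\le2a^2+2b^2$ and $H_\Sigma(\zeta)=\E\|h\|^2+\sum_l\E\|f_l\|^2$.
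\end{proof}

\subsection{Proof of Main Results}

\begin{proof}[Proof of Theorem \ref{thm:random}]
The summands of $\hat H_{[t]}$ are independent nonnegative forms, and their expectations add up to $H_\Sigma$. By Assumption \ref{as:influence} and Lemma \ref{lemma:lift}, we have $H_{y_my_m^T}\le\alpha H_\Sigma$ on all of $\Lambda^r$. Restriction does not increase norms, so each summand is at most $(\alpha/\pi)H_\Sigma$. Lemma \ref{lemma:chernoff}(a) gives $\hat H_{[t]}\approx_{\eps/3}H_\Sigma$ with probability at least $1-\delta$. By Lemma \ref{lemma:fit}, the output satisfies $H_A\approx_\eps H_\Sigma$. Now evaluate at $\xi_V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coherent}]
Put $\phi=\min\{1,4\mu p\}^{r-1}$, so that $\phi\ge\pi$. Let $\Sigma_i=s\sum_{m\in I_i}y_my_m^T$. Over the random assignment of columns, $H_{\Sigma_i}$ is a sum of independent forms, each at most $s\alpha H_\Sigma$, and its mean is $H_\Sigma$. Apply Lemma \ref{lemma:chernoff}(a) in dimension $\binom Nr\le N^r$. With probability at least $1-\delta/2$, we have $H_{\Sigma_i}\approx_{\eta/3}H_\Sigma$ for all $i$. Fix such an assignment.

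Condition on the samples of the blocks before $i$. Then $V_{i-1}$ is fixed, and $\mu(V_{i-1})\le4\mu$ by Lemma \ref{lemma:flatten}. The form $s\hat H_{I_i}$ has mean $H_{\Sigma_i}$. By Lemma \ref{lemma:restrict}, each of its independent summands is bounded on $\T_{V_{i-1}}$ by
\[
\frac{s(r+1)\phi\,\alpha}{\pi}H_\Sigma\le\frac{2s(r+1)\phi\,\alpha}{\pi}H_{\Sigma_i}.
\]
Apply Lemma \ref{lemma:chernoff}(a) in dimension at most $rN$, with accuracy $\eta/3$ and failure probability $\delta/(2s)$. The hypothesis on $\alpha$ permits both applications if $c$ is small enough. Thus, with probability at least $1-\delta$, every block has $s\hat H_{I_i}\approx_\eta H_\Sigma$ on $\T_{V_{i-1}}$. Lemma \ref{lemma:flatten} supplies the other hypothesis of Lemma \ref{lemma:iteration}, and $L(V_0)\le\tr\Sigma$.
\end{proof}

The next two proofs use a consequence of Jensen's and Markov's inequalities. If $\|\gamma_i\|_{\psi_2}\le K$, $a_i\ge0$ and $\sum_ia_i\le r+1$, then
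\begin{equation}
\label{eq:tail}
\Pr\Big[\sum_ia_i\gamma_i^2>(r+1)K^2u\Big]\le2e^{-u}\qquad(u\ge0).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:active}]
For $|T|\le r+1$, let $Q_T=y_T^T\Sigma_T^+y_T$. Almost surely $y_Ty_T^T\preceq Q_T\Sigma_T$, and $Q_T$ satisfies \eqref{eq:tail}. The algorithm makes $O(Ns\ell)$ probes. By Lemma \ref{lemma:chernoff}(b) and the choice of $n_0$, all are accurate except with probability $\delta/4$. By Lemma \ref{lemma:nu}, inequality \eqref{eq:nu} then holds in every block, except with further probability $\delta/4$.

Consider step 2 of \textsc{Sample}$(V)$, conditioned on a past in which \eqref{eq:nu} holds. The coordinate $(y\wedge\zeta)_T$ is linear in $y_T$. So by Lemma \ref{lemma:dominate},
\[
(y\wedge\zeta)_T^2\le Q_T\,\E(y\wedge\zeta)_T^2\le768r^5N\,Q_T\,q(T)H_\Sigma(\zeta)\qquad\text{for all }\zeta\in\T_V.
\]
In particular, sets with $q(T)=0$ contribute nothing to $H_\Sigma$ on $\T_V$, so $\E\hat H=H_\Sigma$ there. The summands of $\hat H$ satisfy the hypothesis of Lemma \ref{lemma:chernoff}(b) with $b=768r^5(r+1)K^2N/M$. Since $\eta=\eps/(240r^2)$, the choice of $M$ gives $\hat H\approx_\eta H_\Sigma$ on $\T_V$, except with probability $\delta/(2s)$.

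A top eigenspace of $A_i$ minimizes $L_{A_i}$, so Lemma \ref{lemma:iteration} applies with $U'=U$. By Lemma \ref{lemma:pivot}, we have $2^{-s}L(V_0)\le\tau$. Hence $A_s$ is an $\eps$-surrogate. The number of columns is $O(Ns\ell n_0)+sM$, and $s=O(r\ell)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:reduction}]
For $y$ in the range of $\Sigma$, let $Q(y)=y^T(\Sigma+\tau I)^+y$, so that $yy^T\preceq Q(y)(\Sigma+\tau I)$. Given $V$, choose a unit vector $v\perp V$ with $\langle v,y\rangle=\dist(y,V)$. Then
\begin{equation}
\label{eq:ridge}
\dist(y,V)^2\le Q(y)(v^T\Sigma v+\tau)\le2Q(y)L(V).
\end{equation}
Since $\sum_{i:\lambda_i>0}\lambda_i/(\lambda_i+\tau)\le r+1$, the variable $Q(y_m)$ satisfies \eqref{eq:tail}. By Lemma \ref{lemma:lift}, we have $H_{y_my_m^T}\le2Q(y_m)H_\Sigma$. Lemma \ref{lemma:chernoff}(b) on $\Lambda^r$, with $b=2(r+1)K^2/t$, proves the first claim with probability at least $1-\delta/2$. On that event, \eqref{eq:ridge} gives $\dist(y_m,V)^2\le(4Q(y_m)/t)L_{YY^T}(V)$. A union bound in \eqref{eq:tail} proves the second claim.
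\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:angle}]
Let $A$ be the surrogate. We have $(1-\eps)L(\hat V)\le L_A(\hat V)\le L_A(U)\le(1+\eps)\tau$. So the excess $E=L(\hat V)-\tau$ is at most $4\eps\tau$.

Write $\xi_{\hat V}=b\,\xi_U+\zeta$ with $\zeta\perp\xi_U$. By Lemma \ref{lemma:lift}, $\xi_U$ is an eigenvector of $H_\Sigma$ with eigenvalue $\tau$, and all other eigenvalues are at least $\tau+g$. Also, $|b|$ is the product of the cosines of the principal angles. With $h=H_\Sigma(\zeta)$, it follows that
\begin{equation}
\label{eq:curvature}
E=h-\tau\|\zeta\|^2\ge g\|\zeta\|^2\ge g\sin^2\theta(U,\hat V),
\end{equation}
and hence $h\le(1+\rho)E$. Note that \eqref{eq:curvature} holds for any subspace in place of $\hat V$.

Let $D$ be the matrix of the form $H_{A-\Sigma}$. By Lemma \ref{lemma:lift}, $|H_{A-\Sigma}|\le\eps H_\Sigma$, and so $|\langle\xi_U,D\zeta\rangle|\le\eps\sqrt{\tau h}$. The inequality $L_A(\hat V)\le L_A(U)$ now gives
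\[
E\le\|\zeta\|^2\langle\xi_U,D\xi_U\rangle-2b\langle\xi_U,D\zeta\rangle-\langle\zeta,D\zeta\rangle\le2\eps h+2\eps\sqrt{\tau h}.
\]
If $\eps(1+\rho)\le1/4$, then $2\eps h\le E/2$, and we obtain $E\le16\eps^2(1+\rho)\tau$. Otherwise the same bound follows from $E\le4\eps\tau$. Finish with \eqref{eq:curvature}.
\end{proof}

\section{Helpful Lemmas}
\label{section:helpful}

\begin{lemma}
\label{lemma:pair}
Let $z$ be a random vector with $R=\E zz^T\ne0$. For every fixed $d\in\R^N$ and $i<j$,
\[
\E(z\wedge d)_{ij}^2\le4\,\frac{R_{ii}+R_{jj}}{\tr R}\,\E\|z\wedge d\|^2.
\]
\end{lemma}
\begin{proof}
Normalize so that $\tr R=1$. Then $\E\|z\wedge d\|^2=d^T(I-R)d$, and $\E(z\wedge d)_{ij}^2\le(R_{ii}+R_{jj})\|d\|^2$. So the claim holds with constant $2$ whenever $d^TRd\le\|d\|^2/2$. This covers every $d$, unless $R$ has an eigenvalue $\lambda>1/2$, with unit eigenvector $u$. In that case it covers every $d\perp u$.

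For $d=u$, let $z'$ be the component of $z$ orthogonal to $u$. Then $z\wedge u=z'\wedge u$, so
\[
(z\wedge u)_{ij}^2\le\|z'\|^2(u_i^2+u_j^2)=\|z\wedge u\|^2(u_i^2+u_j^2).
\]
Since $u_i^2\le R_{ii}/\lambda\le2R_{ii}$, the claim holds with constant $2$ for $d=u$ as well. Split a general $d$ along $u$ and $u^\perp$. The form $d^T(I-R)d$ is additive under this splitting, and the left side loses at most a factor $2$.
\end{proof}

\begin{lemma}
\label{lemma:flatten}
With random sampling, $\mu(V_0)\le2$. For $A\succeq0$ and $\mu\ge1$, the subspace $V=\textsc{Flatten}(A,\mu)$ is well defined and has $\mu(V)\le4\mu$. Moreover, $L_A(V)\le(r+1)L_A(U')$ whenever $\mu(U')\le\mu$.
\end{lemma}
\begin{proof}
The diagonal entries of $P_{V_0}$ are at most $1/\lfloor N/r\rfloor\le2r/N$. The program has a compact feasible set that contains $(r/N)I$. Since $\tr\Gamma=r$, we have $\dim W\le r$. Since $\dim(V_0\cap W^\perp)\ge r-\dim W$, the extension exists. Comparing eigenvalues gives $P_W\preceq2\Gamma$ and $I-P_W\preceq(r+1)(I-\Gamma)$. Hence $P_V\preceq2\Gamma+P_{V_0}$, which bounds the coherence. Also $L_A(V)\le(r+1)\tr((I-\Gamma)A)$, and $P_{U'}$ is feasible.
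\end{proof}

\begin{lemma}
\label{lemma:pivot}
If all its probes are accurate, \textsc{Pivot} returns a subspace with $L(V_0)\le2N9^{r+1}\tau$.
\end{lemma}
\begin{proof}
Let $v_j(B)=\min_{a}\E(y_j-\langle a,y_B\rangle)^2$. By accuracy, each pivot maximizes $v_j(B)$ up to a factor $3$ at the time it is chosen. For the final $B$, accuracy also gives $\E(y_j-\langle\hat c_j,y_B\rangle)^2\le3v_j(B)$. Hence $L(V_0)\le3\sum_{j\notin B}v_j(B)$.

Fix $j$ with $v_j(B)>0$. Order $T=B\cup\{j\}$ by the time of selection, with $j$ last. Factor $\Sigma_T=GDG^T$, where $G$ is unit lower triangular and the diagonal matrix $D$ holds the successive residual second moments. Residual second moments decrease as $B$ grows, so the pivot rule gives $D_{aa}\ge v_j(B)/3$ for all $a$. By Cauchy--Schwarz, it also gives $|G_{ba}|\le\sqrt3<2$. By induction, row $b$ of $G^{-1}$ has $\ell_1$-norm at most $3^{b-1}$, so $\|G^{-1}\|^2\le9^{r+1}/8$. By interlacing,
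\[
\tau\ge\lambda_{r+1}\ge\lambda_{\min}(\Sigma_T)\ge\frac{8\,v_j(B)}{3\cdot9^{r+1}}.
\]
Summing over $j$ proves the lemma.
\end{proof}

\section{Lower Bound Proofs}
\label{section:lower}

\subsection{Hiding a correlation}

Choose two rows $a,b$ and disjoint sets $G_1,\dots,G_{r-1}$, each consisting of $n$ other rows. Let
\[
F=\spn\{\one_{G_l}-e_a:l<r\},
\]
and let $f$ be the unit vector proportional to $e_a+n^{-1}\sum_l\one_{G_l}$. Then $F$ is the orthogonal complement of $f$ within $\spn\{e_a,\one_{G_1},\dots,\one_{G_{r-1}}\}$. Call a sample \emph{complete} if it contains $a$ and $b$ and meets every $G_l$.

A complete sample has at least $r+1$ rows. If the rows $a,b$ and the sets $G_l$ are placed uniformly at random, a union bound shows that a fixed sample is complete with probability at most $n^{r-1}\pi$. So for any non-adaptive design and any $t'$ of its columns, there is a placement for which the expected number of complete samples among them is at most $t'n^{r-1}\pi$. For non-adaptive algorithms we always use such a placement.

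Suppose a sample $S$ misses $a$ or misses some $G_l$. Let $v$ be $e_a$ or $\one_{G_l}/\sqrt n$ accordingly, and put $f_0=f-v/\langle v,f\rangle$. Since $\langle v,f\rangle^2\ge1/(n+r-1)\ge1/N$,
\begin{equation}
\label{eq:mask}
f_0\in F,\qquad f_0\text{ and }f\text{ agree on }S,\qquad\|f_0\|^2\le N.
\end{equation}

For $\rho\ge0$ and $0<\varphi\le45^\circ$, define
\[
u_\pm=f\cos\varphi\pm e_b\sin\varphi,\qquad
\Sigma_\pm=\kappa P_F+\rho(ff^T+e_be_b^T)+u_\pm u_\pm^T,\qquad\kappa=100Nt+2(1+\rho).
\]
Both matrices have $\tau=\rho$ and $g=1$. Their top eigenspaces $U_\pm=F\oplus\spn(u_\pm)$ satisfy $\sin\theta(U_+,U_-)=\sin2\varphi$.

\begin{lemma}
\label{lemma:test}
No test based only on incomplete samples identifies the sign with probability $3/4$ under both $\Sigma_+$ and $\Sigma_-$. For $k>r$ and $\rho>0$, a non-adaptive test that does so needs
\[
t\ge\frac{c\,\rho(1+\rho)}{n^{r-1}\pi\sin^22\varphi}.
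\]
\end{lemma}
\begin{proof}
A column has the form $y=\gamma+xf+x'e_b$, where $\gamma\sim\N(0,\kappa P_F)$ is independent of $(x,x')$. The two laws of $(x,x')$ have the same marginals and opposite covariances. If $b\notin S$, the two laws of $y_S$ are therefore equal.

Suppose $S$ misses $a$ or some $G_l$, and condition on $x'$. The two conditional laws of $x$ are translates of each other by $\Delta=2x'\sin\varphi\cos\varphi/(\rho+\sin^2\varphi)$, and $\E\Delta^2\le4$. By \eqref{eq:mask}, translating $x$ by $\Delta$ has the same effect on $y_S$ as translating $\gamma$ by $\Delta f_0$. So the Kullback--Leibler divergence between the two laws of $y_S$ is at most $\E\Delta^2\|f_0\|^2/(2\kappa)\le2N/\kappa$.

For a complete sample, the divergence is at most that of the whole column, which is
\[
\tfrac12\big(u_+^T\Sigma_-^+u_+-u_-^T\Sigma_-^+u_-\big)=\frac{\sin^22\varphi}{2\rho(1+\rho)}.
\]
By the chain rule, the incomplete samples contribute at most $2Nt/\kappa\le1/50$ in total, also under active sampling. By Pinsker's inequality, a successful test needs total divergence at least $1/2$. Both claims follow.
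\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Part (a)} Take $n=1$, $\rho=0$ and $\sin2\varphi=1$. Then $\tau=0$, so a successful output equals $U_+$ or $U_-$ and identifies the sign. No sample is complete when $k\le r$, which contradicts Lemma \ref{lemma:test}.

\paragraph{Part (b)} Take $n=1$, $\sin2\varphi=1$ and $\rho=1/(3\eps)$. The matrix $(\Sigma_++\Sigma_-)/2$ has optimal loss $\rho+1/2>(1+\eps)\rho$. So no $V$ is successful for both signs, and Lemma \ref{lemma:test} applies. For the angle, keep the given $\rho$ and take $\sin2\varphi=3\gamma$. By the triangle inequality, no $V$ is within $\gamma$ of both $U_+$ and $U_-$.

\paragraph{Part (c)} Take $n=\lceil N/\mu\rceil\le2N/\mu$, $\sin2\varphi=1$ and $\rho=1/(12\eps)$. Since $rn+2\le N$, there is a further set $G_r$ of $n$ unused rows. Add $2(1+\rho)\one_{G_r}\one_{G_r}^T/n$ to both $\Sigma_\pm$. This independent component does not affect Lemma \ref{lemma:test}.

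The top eigenspace is now $U=F\oplus\spn(\one_{G_r})$. The diagonal of $P_U$ equals $(r-1)/(n+r-1)$ at $a$ and is at most $1/n$ elsewhere, so $\mu(U)\le N/n\le\mu$. We may assume $t\le N^{r+1}/\eps^2$, and then $\tr\Sigma_\pm/\tau\le(N/\eps)^{Cr}$.

The subspace $F\oplus\spn(u_+)$ has loss $3\rho+2$ under $\Sigma_+$ and $3\rho+3$ under $\Sigma_-$. Since $\eps(6\rho+5)<1$, no matrix is an $\eps$-surrogate for both. Apply Lemma \ref{lemma:test}.

\paragraph{Part (d)} Let $n=N-r+1\ge20$ and $\lambda=8\eps n$. Let $P_0$ project onto the first $r-1$ coordinates, and let $u$ be uniform on $\{\pm n^{-1/2}\}^n$, placed on the other coordinates. Put
\[
\Sigma_0=I+\lambda P_0,\qquad\Sigma_u=\Sigma_0+\lambda uu^T.
\]
For $\Sigma_u$ we have $\tau=n-1$ and $g=\lambda$. By \eqref{eq:curvature}, a successful $V$ satisfies $\sin^2\theta(U,V)\le1/8$. If $V$ is successful for both $u$ and $u'$, the triangle inequality gives $\langle u,u'\rangle^2\ge1/2$. By Hoeffding's inequality, a fixed $V$ is therefore successful for at most a fraction $2e^{-n/4}$ of the vectors $u$.

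On a sample $S$, the divergence of the law under $\Sigma_u$ from the law under $\Sigma_0$ is $\frac12(x-\log(1+x))\le x^2/4$, where $x=\lambda\|u_S\|^2\le8\eps k$. Compare the joint law of $u$ and the transcript with the law in which the data come from $\Sigma_0$ instead. The success event has probability at least $3/4$ under the first and at most $2e^{-n/4}$ under the second. The chain rule and data processing give
\[
16\eps^2k^2t\ge\tfrac34\big(n/4-\log2\big)-\log2\ge n/8.
\]

\paragraph{Part (e)} Take $n=1$, $M=\lfloor1/(40\pi\eps^2)\rfloor\ge1/(41\pi\eps^2)$ and $t=rM$. Choose the placement for the first $M$ columns. For $m\le M$, let
\[
y_m=\gamma_m+z_m,\qquad z_m=x_m(\sigma_mf+e_b).
\]
Here $\gamma_m\sim\N(0,\kappa P_F)$ with $\kappa=100NM$, the $x_m$ are uniform signs, and the $\sigma_m$ are signs with mean $2\eps$ under one hypothesis and $-2\eps$ under the other. All are independent. The remaining columns are $M$ copies of each vector of an orthonormal basis of $F$, multiplied by a large number $\kappa'$.

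A complete sample of one of the first $M$ columns has divergence at most $2\eps\log\frac{1+2\eps}{1-2\eps}\le10\eps^2$. A sample that misses $b$ has divergence zero. Any other incomplete sample has divergence at most $2N/\kappa$, by \eqref{eq:mask} and convexity. So the total divergence is at most $10\eps^2\pi M+1/50\le0.27$.

Let $\beta=\sum_m\sigma_m$ and $J=fe_b^T+e_bf^T$, and put $Z=\sum_mz_mz_m^T=M(ff^T+e_be_b^T)+\beta J$. By Chebyshev's inequality, except with probability $1/(\eps^2M)\le0.03$, the sign of $\beta$ is that of the hypothesis and $\eps M\le|\beta|\le M/2$. With $\eta=\eps^2/2$, we have $y_my_m^T\succeq(1-\eta)z_mz_m^T-\eta^{-1}\gamma_m\gamma_m^T$. So if $\kappa'$ is large enough, then with probability at least $0.99$,
\begin{equation}
\label{eq:gram}
YY^T\succeq(1-\eta)Z+\kappa''P_F,\qquad\kappa''=M\big(1+2\max_m\|\gamma_m\|^2\big).
\end{equation}
Assume both events. For $m\le M$,
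\[
y_m^T(YY^T)^+y_m\le\frac{2}{(1-\eta)(M-|\beta|)}+\frac1{2M}\le\frac5M.
\]
For the repeated columns this quantity is at most $1/M$. So $y_my_m^T\preceq(5/M)YY^T$ for all $m$, and Assumption \ref{as:influence} holds with $\alpha=205\pi\eps^2$.

The span of $F$ and a top eigenvector of $Z$ shows that $\tau\le M-|\beta|$. Hence $(1+\eps)\tau\le(1-\eps^2)M$. Suppose $\beta\tr((I-P_V)J)\ge0$. Since $P_F+ff^T+e_be_b^T$ is a projection of rank $r+1$, inequality \eqref{eq:gram} gives $L(V)\ge(1-\eta)M>(1+\eps)\tau$. So a successful $V$ determines the sign of $\beta$.

The algorithm would thus identify the hypothesis with probability at least $0.96\cdot\frac34=0.72$. By Pinsker's inequality, this needs divergence at least $2(0.44)^2>0.27$, a contradiction. \qed

\section{Concentration Inequalities}
\label{section:concentration}

We use the matrix Chernoff bound (Theorem 1.1 of \cite{tropp}) in the following form. Suppose independent $n\times n$ matrices satisfy $0\preceq Z_m\preceq bI$ and $\sum_m\E Z_m=I$. Then for $0<\eta\le1$,
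\[
\Pr\Big[\Big\|\sum_mZ_m-I\Big\|>\eta\Big]\le2n\,e^{-\eta^2/(3b)}.
\]

\begin{lemma}
\label{lemma:chernoff}
Let $Z_1,\dots,Z_M$ be independent nonnegative quadratic forms on a space of dimension at most $n$. Let $H=\sum_m\E Z_m$ and $0<\eta\le1$. Then $\sum_mZ_m\approx_\eta H$ with probability at least $1-\delta$, under either of the following conditions.
\begin{enumerate}
\item[(a)] $Z_m\le bH$ almost surely, and $b\le\eta^2/(3\log(2n/\delta))$.
\item[(b)] $\Pr[Z_m\not\le ubH]\le2e^{-u}$ for all $u\ge0$, and $b\le c\eta^2/\big(\log(2n/\delta)\log(2M/(\eta\delta))\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Almost surely the $Z_m$ vanish on the kernel of $H$. After passing to the quotient and changing basis, we may assume $H=I$. Part (a) is then the bound above.

For (b), let $u=C\log(2M/(\eta\delta))$ and $Z_m'=Z_m\one\{\|Z_m\|\le ub\}$. With probability at least $1-\delta/2$, no term is changed. The mean $H'=\sum_m\E Z_m'$ satisfies
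\[
0\preceq I-H'\preceq2Mb(u+1)e^{-u}I\preceq(\eta/3)I.
\]
Since $Z_m'\preceq2ubH'$, part (a) applies to the $Z_m'$ with accuracy $\eta/3$ and failure probability $\delta/2$.
\end{proof}

\end{document}
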